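\documentclass[preprint,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}

\title{Exact worst-case eigenvector estimates for a perturbed symmetric eigenproblem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a positive definite matrix $B$ perturbed by $\sqrt B\sum_{k=1}^m[v^{(k)}][v^{(k)}]^T\sqrt B$, where the vectors $v^{(k)}$ have Euclidean norm at most $\rho$. Gissler, Auger and Hansen bounded the $j$-th coordinate of the $i$-th perturbed eigenvector, in an eigenbasis of $B$, by a constant times the square root of an eigenvalue ratio. We determine the largest possible value of this coordinate for every $B$, $m$, $\rho$, $i$ and $j$, and construct a perturbation that attains it. The value is either $1$ or is obtained by maximizing explicit piecewise rational functions of one variable. It has a closed form when the $i$-th eigenvalue of $B$, possibly multiple, differs from the other eigenvalues by a factor greater than $1+m\rho^2$. It can be smaller, by an arbitrarily large factor, than the best bound depending only on $m$, $\rho$ and the eigenvalue ratio.
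\end{abstract}

\end{frontmatter}

\section{Introduction}

When a symmetric matrix is modified by a term of rank one, the new eigenvalues solve a scalar equation and the new eigenvectors are explicit functions of them \cite{golub,bns}. Much less is explicit after several such modifications. Let $B$ be a $d\times d$ real symmetric matrix, $d\ge2$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. We are interested in the eigenvectors of
\begin{equation}
A=B+\sqrt B\,E\sqrt B,\qquad E=\sum_{k=1}^m[v^{(k)}][v^{(k)}]^T,\qquad \|v^{(k)}\|\le\rho,
\label{eq:P}\tag{$P_m$}
\end{equation}
where $m\ge1$, $\rho>0$, and $\|\cdot\|$ is the Euclidean norm (the spectral norm for matrices). Such updates of covariance matrices occur in stochastic optimization \cite{cma} and in adaptive Monte Carlo methods \cite{haario}. The problem is invariant under orthogonal changes of basis, so we take $B=\diag(\lambda_1,\dots,\lambda_d)$, with the canonical vectors $e_1,\dots,e_d$ as eigenvectors. We write
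\[
\tau=m\rho^2,\qquad \kappa=1+\tau,\qquad r_{ij}=\frac{\min\{\lambda_i,\lambda_j\}}{\max\{\lambda_i,\lambda_j\}} .
\]
Let $\nu_1\ge\dots\ge\nu_d$ be the eigenvalues of $A$. An \emph{$i$-th eigenvector} of $A$ is any unit vector $u$ with $Au=\nu_iu$. The quantity studied in this paper is
\[
\Gamma_{ij}=\sup\bigl\{|u_j| \;:\; u \text{ is an $i$-th eigenvector of a matrix $A$ of the form \eqref{eq:P}}\bigr\},
\]
with $B$, $m$ and $\rho$ fixed. The main theorem of Gissler, Auger and Hansen \cite[Theorems 1 and 4]{gah} states that
\begin{equation}
\Gamma_{ij}\le C_m\sqrt{r_{ij}},
\label{eq:gah}
\end{equation}
where $C_0=1$, $C_{m+1}=5d^7V^4C_m^5\sqrt{1+dmV^2}$, and $V\ge d^{-1/2}$ bounds the moduli of the entries of the $v^{(k)}$.

Smaller bounds are available from relative perturbation theory. The eigenvector estimates for graded matrices of Barlow and Demmel \cite{bd} and of Demmel and Veseli\'c \cite{dv}, as sharpened by Mathias \cite{mathias}, have the shape of \eqref{eq:gah}. In the present setting this line of argument gives the constant $\sqrt\kappa$. The relative gap estimates of Mathias and Veseli\'c \cite{mv} and Li \cite{li}, see also \cite[Section 1]{gv}, state that
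\[
|u_j|\,|\nu_i-\lambda_j|\le \|B^{-1/2}(A-B)A^{-1/2}\|\sqrt{\nu_i\lambda_j}.
\]
Applied with $\sqrt\kappa B$ in place of $B$, they lead to
\begin{equation}
\Gamma_{ij}\le F(r_{ij})\quad\text{if }\kappa r_{ij}<1,\qquad\text{where } F(r)=\frac{(\sqrt\kappa-1)\sqrt r}{1-\sqrt\kappa\,r}.
\label{eq:F}
\end{equation}
We regard \eqref{eq:F} as the benchmark. For $d\ge3$ it is the best bound in terms of $m$, $\rho$ and $r_{ij}$ alone (Proposition~\ref{p:uniform}).

For a given $B$, however, \eqref{eq:F} can be far from the truth. Take $B=\diag(\theta,\dots,\theta,1)$ with $\theta$ repeated $n$ times, $i=n$, $j=n+1$ and $\tau=1$, and let $\theta\to\infty$. The bound \eqref{eq:F} is equivalent to $(\sqrt2-1)\theta^{-1/2}$. We will see that $\Gamma_{ij}\sim\theta^{-1/2}/(2\sqrt{n+1})$ if $n\le m$, and that $\Gamma_{ij}=0$ for $\theta>2$ if $n>m$. The reason is that $\nu_i$ can rise only if $\nu_1,\dots,\nu_{i-1}$ rise too, which uses up part of the rank and of the size of the perturbation.

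Our main result accounts for this effect exactly, for an arbitrary spectrum. Fix $i$. For $\nu>0$ put $h_l=h_l(\nu)=\nu/\lambda_l-1$ and $h_l^+=\max\{h_l,0\}$. With the convention $\lambda_l=+\infty$ for $l\le0$, let
\begin{equation}
N_i=\Bigl\{\nu\;:\;\lambda_i\le\nu\le\lambda_{i-m},\ \sum_{l\le i}h_l^+\le\tau\Bigr\}.
\label{eq:N}
\end{equation}
This is an interval $[\lambda_i,\bar\nu_i]$ with $\bar\nu_i\le\kappa\lambda_i$. Define two sets of indices, lying respectively before and after $i$, by
\[
J_<=\{j:\lambda_j>\bar\nu_i\},\qquad J_>=\{j:\kappa\lambda_j<\lambda_i\}.
\]
For $k=1,\dots,d$, let $I_k=\{1,\dots,i\}\setminus\{\min\{k,i\}\}$ be the set of the first $i-1$ indices other than $k$. For $j\in J_<\cup J_>$ and $\nu\in N_i$ set
\begin{equation}
\tau_k=\tau-\sum_{l\in I_k}h_l^+,\qquad
\Phi_{jk}=\frac{1+h_j}{1+h_k}\cdot\frac{h_k(\tau_k-h_k)}{h_j(h_j-\tau_k)} .
\label{eq:Phi}
\end{equation}
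On $N_i$ we have $0\le\tau_k\le\tau$, while $h_j<0$ for $j\in J_<$ and $h_j>\tau$ for $j\in J_>$. The denominators are therefore positive and $\Phi_{jk}$ is continuous in $\nu$. Moreover $\Phi_{ji}=0$ at $\nu=\lambda_i$.

\begin{theorem}\label{th:main}
Let $\lambda_1\ge\dots\ge\lambda_d>0$, $m\ge1$, $\rho>0$ and $i\in\{1,\dots,d\}$.
\begin{enumerate}
\item[(a)] The supremum $\Gamma_{ij}$ is attained for every $j$. If $j\notin J_<\cup J_>$, then $\Gamma_{ij}=1$. If $j\in J_<\cup J_>$, then
\begin{equation}
\Gamma_{ij}=\sqrt{\frac{T_{ij}}{1+T_{ij}}},\qquad\text{where } T_{ij}=\max_{\nu\in N_i}\ \max_{1\le k\le d}\Phi_{jk}.
\label{eq:main}
\end{equation}
\item[(b)] Let $J$ be either $J_<$ or $J_>$. Every $i$-th eigenvector $u$ of a matrix \eqref{eq:P} satisfies
\[
\sum_{j\in J,\ \Gamma_{ij}>0}\frac{u_j^2}{\Gamma_{ij}^2}\le1 .
\]
\end{enumerate}
\end{theorem}

Part (a) replaces \eqref{eq:gah} and \eqref{eq:F} by an equality. Part (b) shows that the coordinates on either side lie in the ellipsoid with semi-axes $\Gamma_{ij}$, and not just in the corresponding box.

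Formula \eqref{eq:main} is easy to evaluate. The eigenvalues of $B$ cut $N_i$ into at most $m$ intervals. Since $(1+h_j)/(1+h_k)=\lambda_k/\lambda_j$, on each of them $\Phi_{jk}$ is a quotient of polynomials of degree at most two in $\nu$. Its maximum is at an endpoint or at a root of an equation of degree at most two, so $T_{ij}$ is the largest of $O(md)$ explicit numbers. For an isolated eigenvalue of any multiplicity, the result is a single expression.

\begin{corollary}\label{c:isolated}
Suppose that every eigenvalue of $B$ in $[\lambda_i/\kappa,\kappa\lambda_i]$ equals $\lambda_i$, and let $n$ be the number of indices $l\le i$ with $\lambda_l=\lambda_i$. Let $\lambda_j\ne\lambda_i$ and $\theta=\lambda_i/\lambda_j$. If $n>m$, then $\Gamma_{ij}=0$. If $n\le m$, then
\begin{equation}
\frac{\Gamma_{ij}}{\sqrt{1-\Gamma_{ij}^2}}=\frac{\tau\sqrt\theta}{|\theta-1|\sqrt{n+\tau}+\sqrt{(\theta-\kappa)\bigl((n+\tau)\theta-n\bigr)}} .
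\label{eq:isolated}
\end{equation}
In particular, for fixed $\tau$ and $n\le m$,
\[
\frac{\Gamma_{ij}}{\sqrt{r_{ij}}}\to\frac{\tau}{2\sqrt{n+\tau}}\quad\text{as }\theta\to\infty,
\qquad
\frac{\Gamma_{ij}}{\sqrt{r_{ij}}}\to\frac{\tau}{\sqrt{n+\tau}+\sqrt{n\kappa}}\quad\text{as }\theta\to0 .
\]
\end{corollary}

The two limits differ when $n\ge2$. For $n=m$ the second is at most $\rho$, whereas the constant $\sqrt\kappa-1$ in \eqref{eq:F} grows like $\rho\sqrt m$.

Exact worst cases are known for some related problems, such as the rotation of a spectral subspace under an additive perturbation \cite{dk}. The closest in spirit is due to Li, Lai and Cui \cite{llc}. They maximize the rotation of a leading singular subspace under an additive perturbation of bounded Frobenius norm, and find that the optimum involves only the two singular values next to the gap. Here $i$ and $j$ are arbitrary, and the extremal perturbation consists of a rank-one term in a coordinate plane and up to $m-1$ diagonal terms. We are not aware of an earlier determination of $\Gamma_{ij}$.

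The motivation in \cite{gah} is the covariance update of the CMA-ES algorithm \cite{cma},
\[
C_{t+1}=(1-c)C_t+c\sqrt{C_t}\sum_{k=1}^mw_kU_kU_k^T\sqrt{C_t},
\]
with positive weights $w_k$. Only the rank and the trace of $E$ matter in \eqref{eq:P}, see \eqref{eq:adm} below. For $0<c<1$, our bounds therefore apply to this update with $B=(1-c)C_t$ and $\tau=\frac{c}{1-c}\sum_kw_k\|U_k\|^2$.

Section~\ref{s:values} identifies $N_i$ as the range of $\nu_i$. Section~\ref{s:vectors} treats rank-one perturbations, reduces the general case to them, and constructs the extremal perturbations. It ends with a version of Theorem~\ref{th:main} for the spectral norm and with the optimal constants in \eqref{eq:gah}.

\section{Range of the eigenvalues of \eqref{eq:P}}\label{s:values}

A symmetric matrix $E$ has the form required in \eqref{eq:P} if and only if
\begin{equation}
E\succeq0,\qquad \rank E\le m,\qquad \tr E\le\tau .
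\label{eq:adm}
\end{equation}
Necessity is clear. Conversely, write $E=WW^T$ with $W\in\bR^{d\times m}$. There is an orthogonal $O$ such that $O^TW^TWO$ has constant diagonal: choose a unit vector at which the quadratic form of $W^TW$ equals the mean of its eigenvalues, and repeat in the orthogonal complement. The columns of $WO$ have squared norm $\tr E/m\le\rho^2$ and can serve as the $v^{(k)}$.

For a symmetric matrix $K$, let $\mu_1(K)\le\dots\le\mu_d(K)$ be its eigenvalues in \emph{increasing} order. Weyl's inequalities \cite[Section 4.3]{hj} give, for $E\succeq0$,
\begin{equation}
\mu_l(K)-\|E\|\le\mu_l(K-E)\le\mu_l(K),\qquad
\mu_{l-m}(K)\le\mu_l(K-E)\quad\text{if }\rank E\le m<l .
\label{eq:weyl}
\end{equation}

Given $\nu>0$, let $H=\nu B^{-1}-I=\diag(h_1,\dots,h_d)$, so that $-1<h_1\le\dots\le h_d$. We call $u$ a \emph{solution for $(H,E)$} if
\[
\|u\|=1\quad\text{and}\quad (H-E)x=0,\quad\text{where } x=(I+H)^{-1/2}u .
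\]
We have $\nu I-A=\sqrt B(H-E)\sqrt B$ and $x=\nu^{-1/2}\sqrt Bu$. By Sylvester's law of inertia,
\begin{equation}
\nu=\nu_i\iff\mu_i(H-E)=0,
\label{eq:inertia}
\end{equation}
and in that case the $i$-th eigenvectors of $A$ are exactly the solutions for $(H,E)$.

\begin{lemma}\label{l:range}
The set of values of $\nu_i$ over all matrices \eqref{eq:P} is $N_i$. Moreover, if $j\notin J_<\cup J_>$, then $e_j$ is an $i$-th eigenvector of one of these matrices.
\end{lemma}

\begin{proof}
Suppose that $E\succeq0$ and $\mu_i(H-E)=0$. By \eqref{eq:weyl}, $\mu_l(H-E)\le h_l$ for all $l$. Also $\mu_l(H-E)\le0$ for $l\le i$. Hence
\begin{equation}
h_i\ge0,\qquad \tr E=\sum_{l=1}^d\bigl(h_l-\mu_l(H-E)\bigr)\ge\sum_{l\le i}h_l^+ .
\label{eq:cost}
\end{equation}
If $\rank E\le m<i$, then \eqref{eq:weyl} also gives $h_{i-m}\le0$. Thus $\nu_i\in N_i$.

Conversely, for $\nu\in N_i$ the matrix $E=\diag(h_1^+,\dots,h_i^+,0,\dots,0)$ satisfies \eqref{eq:adm}. The diagonal of $H-E$ is nondecreasing and its $i$-th entry is zero, so $\nu_i=\nu$.

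Let $j\notin J_<\cup J_>$. If $j\le i$, then $\lambda_j\in N_i$, and the last construction with $\nu=\lambda_j$ gives $(H-E)e_j=0$. If $j>i$, take $\nu=\lambda_i$ and $E=h_je_je_j^T$, noting that $0\le h_j\le\tau$. The diagonal matrix $H-E$ has its first $i$ entries nonpositive and its last $d-i+1$ entries nonnegative. Hence $\mu_i(H-E)=0$, and again $(H-E)e_j=0$.
\end{proof}

\section{Extremal eigenvectors of \eqref{eq:P}}\label{s:vectors}

In Sections~\ref{s:one} and~\ref{s:m}, $H=\diag(h_1,\dots,h_d)$ is any matrix with $-1<h_1\le\dots\le h_d$. We use the functions
\[
g(h,t)=\frac{h(h-t)}{1+h}\quad(h>-1,\ t\ge0),\qquad \varphi(T)=\frac{T}{1+T}\quad(T\ge0).
\]
The function $\varphi$ is increasing, $g(h,t)\le0$ if and only if $h\in[0,t]$, and $\Phi_{jk}=-g(h_k,\tau_k)/g(h_j,\tau_k)$.

\subsection{Rank-one perturbation}\label{s:one}

The first lemma will be applied to $E=zz^T$, but it uses only the norm of $E$. It rests on the inequality $E^2\preceq\|E\|E$, a standard device in proofs of Kantorovich-type inequalities.

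\begin{lemma}\label{l:two}
Let $E\succeq0$ with $\|E\|\le t$, and let $u$ be a solution for $(H,E)$. Then
\begin{equation}
\sum_{l=1}^dg(h_l,t)\,u_l^2\le0 .
\label{eq:quad}
\end{equation}
Furthermore, there is an index $k$ with $u_k\ne0$ and $0\le h_k\le t$ such that, for every nonempty $J\subset\{j:h_j\notin[0,t]\}$ and all weights $\omega_j\ge0$,
\begin{equation}
\sum_{j\in J}\omega_ju_j^2\le\max_{j\in J}\ \omega_j\,\varphi\Bigl(-\frac{g(h_k,t)}{g(h_j,t)}\Bigr).
\label{eq:two}
\end{equation}
\end{lemma}

\begin{proof}
Write $g_l=g(h_l,t)$. Since $u_l^2=(1+h_l)x_l^2$ and $Hx=Ex$,
\[
\sum_lg_lu_l^2=\|Hx\|^2-t\,x^THx=x^T(E^2-tE)x\le0 .
\]
Let $k$ minimize $g_l$ among the indices with $u_l\neq0$, and put $\gamma=-g_k$. By \eqref{eq:quad}, $\gamma\ge0$, so $h_k\in[0,t]$. All the terms $(g_l+\gamma)u_l^2$ are nonnegative, and their sum is at most $\gamma$. For $j\in J$ we have $g_j>0$, and therefore
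\[
\sum_{j\in J}\omega_ju_j^2\le\Bigl(\max_{j\in J}\frac{\omega_j}{g_j+\gamma}\Bigr)\sum_{j\in J}(g_j+\gamma)u_j^2\le\max_{j\in J}\frac{\omega_j\gamma}{g_j+\gamma}.
\]
This is \eqref{eq:two}.
\end{proof}

We next describe a rank-one perturbation by the spectrum of $H-zz^T$ rather than by $z$. Formula \eqref{eq:lowner} below goes back to L\"owner, and was used by Gu and Eisenstat \cite{ge} to compute eigenvectors stably. We include the short proof.

\begin{lemma}\label{l:param}
Suppose that the $h_l$ are distinct and nonzero, and that exactly $p<d$ of them are negative. The increasingly ordered spectra of the singular matrices $H-zz^T$, $z\in\bR^d$, are exactly the sequences $\zeta$ with
\begin{equation}
\zeta_1\le h_1\le\zeta_2\le h_2\le\dots\le\zeta_d\le h_d,\qquad\zeta_{p+1}=0 .
\label{eq:interlace}
\end{equation}
For such a matrix, $\|z\|^2=\sum_l(h_l-\zeta_l)$, the solution $u$ for $(H,zz^T)$ is unique up to sign, and
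\begin{equation}
u_j^2=\frac{1+h_j}{h_j^2}\cdot\frac{\prod_l|h_j-\zeta_l|}{\prod_{l\ne j}|h_j-h_l|}\cdot\Biggl(1+\frac{\prod_{l\ne p+1}|\zeta_l|}{\prod_l|h_l|}\Biggr)^{-1}\quad\text{for } j=1,\dots,d .
\label{eq:uzeta}
\end{equation}
\end{lemma}

\begin{proof}
The spectrum $\zeta$ of $H-zz^T$ interlaces with the $h_l$ by \eqref{eq:weyl}. Thus $\zeta_l<0$ for $l\le p$ and $\zeta_l>0$ for $l\ge p+2$. If the matrix is singular, then $\zeta_{p+1}=0$ and the kernel is a line. By the determinant formula for a rank-one update, an ordered sequence $\zeta$ is the spectrum of $H-zz^T$ if and only if
\begin{equation}
\prod_{l=1}^d\frac{s-\zeta_l}{s-h_l}=1+\sum_{l=1}^d\frac{z_l^2}{s-h_l}
\label{eq:secular}
\end{equation}
as rational functions of $s$. By partial fractions, this is equivalent to
\begin{equation}
z_j^2=\frac{\prod_l(h_j-\zeta_l)}{\prod_{l\ne j}(h_j-h_l)}\quad\text{for } j=1,\dots,d.
\label{eq:lowner}
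\end{equation}
Under \eqref{eq:interlace}, the factors with $l>j$ in both products are nonpositive and the others are nonnegative. The quotient is then nonnegative, so every sequence \eqref{eq:interlace} occurs. The formula for $\|z\|^2$ follows by taking traces.

Evaluating \eqref{eq:secular} and its derivative at $s=0$ gives
\[
\sum_l\frac{z_l^2}{h_l}=1,\qquad\sum_l\frac{z_l^2}{h_l^2}=\frac{\prod_{l\ne p+1}|\zeta_l|}{\prod_l|h_l|}.
\]
By the first identity, $H^{-1}z$ spans the kernel, so $u_j^2$ is proportional to $(1+h_j)z_j^2/h_j^2$. The normalizing constant is the sum of the two displayed quantities. With \eqref{eq:lowner}, this gives \eqref{eq:uzeta}.
\end{proof}

\subsection{Perturbation by a sum of $m$ rank-one matrices}\label{s:m}

The next proposition is the main step. We split off from $E$ a rank-one part $zz^T$ that already determines the eigenvector. The rest of $E$ must push certain eigenvalues of $H-zz^T$ down to zero or below, and this gives a lower bound on $\tr E$. That bound does not change when those eigenvalues move within their interlacing intervals, so we can optimize over them freely.

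\begin{proposition}\label{p:upper}
Let $E\succeq0$ satisfy $\tr E\le\tau$ and $\mu_i(H-E)=0$, and let $u$ be a solution for $(H,E)$. Let $J$ be a nonempty set of indices such that
\[
\text{either}\quad\text{\rm(I)}\ \ h_j<0\ \text{ for all } j\in J,\qquad\text{or}\quad\text{\rm(II)}\ \ h_j>\tau\ \text{ for all } j\in J .
\]
Define $\tau_k$ and $\Phi_{jk}$ by \eqref{eq:Phi}. Then, for all weights $\omega_j\ge0$,
\begin{equation}
\sum_{j\in J}\omega_ju_j^2\le\max_{j\in J}\ \omega_j\,\varphi\Bigl(\max_{1\le k\le d}\Phi_{jk}\Bigr).
\label{eq:upper}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:cost}, $0\le\tau_k\le\tau$ for all $k$, and $0\le h_i\le\tau_i$. Hence, for $j\in J$, the denominators of the $\Phi_{jk}$ are positive and $\Phi_{ji}\ge0$. The right-hand side of \eqref{eq:upper} is thus well defined.

We may assume that the $h_l$ are distinct and nonzero. Indeed, let $\Delta=\diag(1,2,\dots,d)$ and $x=(I+H)^{-1/2}u$. Replace $H$, $E$, $\tau$ by $H+\varepsilon\Delta$, $E+\varepsilon\Delta$, $\tau+\varepsilon\tr\Delta$, and $u$ by the normalization of $(I+H+\varepsilon\Delta)^{1/2}x$. This leaves $H-E$ unchanged. For small $\varepsilon>0$, all the hypotheses still hold and the new $h_l$ are distinct and nonzero. Both sides of \eqref{eq:upper} are continuous at $\varepsilon=0$.

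Let $p$ be the number of negative $h_l$. Since $h_i>0$, we have $p<i$. Put $L=\{p+2,\dots,i\}$, which is empty if $p=i-1$.

\medskip\noindent\emph{Step 1: the rank-one part.}
As $Ex=Hx\ne0$ and $E\succeq0$, we have $x^TEx>0$. Set $z=Ex/\sqrt{x^TEx}$. Then $zz^Tx=Ex=Hx$, so $u$ is a solution for $(H,zz^T)$. The Cauchy--Schwarz inequality $(y^TEx)^2\le(y^TEy)(x^TEx)$ shows that $zz^T\preceq E$. Consequently the eigenvalues $\zeta_l=\mu_l(H-zz^T)$ satisfy $\zeta_l\ge\mu_l(H-E)$ for all $l$. Since $\mu_l(H-E)\le0$ for $l\in L$,
\[
\tr E-\|z\|^2=\sum_{l=1}^d\bigl(\zeta_l-\mu_l(H-E)\bigr)\ge\sum_{l\in L}\zeta_l .
\]
Therefore
\begin{equation}
\|z\|^2+\sum_{l\in L}\zeta_l=\tr H-\sum_{l\notin L}\zeta_l\le\tau .
\label{eq:budget}
\end{equation}

\medskip\noindent\emph{Step 2: moving the eigenvalues.}
Keep $\zeta_l$ fixed for $l\notin L$, and let $(\zeta_l)_{l\in L}$ range over the box $Q=\prod_{l\in L}[h_{l-1},h_l]$. All points of $Q$ have positive coordinates. By Lemma~\ref{l:param}, each of them corresponds to a vector $z$ and a solution $u$ for $(H,zz^T)$. Relation \eqref{eq:budget} holds throughout $Q$, because its middle term is constant. By \eqref{eq:uzeta}, the sum $\sum_{j\in J}\omega_ju_j^2$ is given on $Q$ by a function of the form
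\[
G=\frac{\sum_{j\in J}c_j\prod_{l\in L}|h_j-\zeta_l|}{1+c\prod_{l\in L}\zeta_l},\qquad\text{with constants } c_j\ge0,\ c>0 .
\]
We claim that, for some $q\in\{p+1,\dots,i\}$, the maximum of $G$ is attained at the point
\begin{equation}
\zeta_l=h_{l-1}\quad(l\in L,\ l\le q),\qquad\zeta_l=h_l\quad(l\in L,\ l>q),
\label{eq:vertex}
\end{equation}
and that $q=i$ can be chosen in case (II).

If $L$ is empty or all $c_j$ vanish, take $q=i$. Assume that neither happens. In case (II) we have $h_j>\tau\ge h_i\ge\zeta_l$ for $j\in J$ and $l\in L$. Then $G$ is nonincreasing in each variable, and $q=i$ works.

In case (I) we have $|h_j-\zeta_l|=|h_j|+\zeta_l$. In each variable separately, $G$ is a quotient of affine functions with positive denominator, and hence is monotone. So $G$ attains its maximum at a vertex of $Q$. If this vertex is not of the form \eqref{eq:vertex}, an upper endpoint is immediately followed by a lower endpoint. That is, $\zeta_l=\zeta_{l+1}=h_l$ for some $l$ with $l,l+1\in L$. Replace this pair by $(h_l/s,\,sh_l)$, with $s>1$ close enough to $1$ for the point to stay in $Q$. The product of the pair is unchanged and its sum increases strictly. The denominator of $G$ is therefore unchanged, while every product $(|h_j|+\zeta_l)(|h_j|+\zeta_{l+1})$ increases strictly. This contradicts maximality and proves the claim.

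Let $z'$ and $u'$ correspond to the point \eqref{eq:vertex}. There the numbers $\zeta_l$, $l\in L$, are exactly the $h_l$ with $p<l\le i$ and $l\ne q$. Their sum is $\sum_{l\in I_q}h_l^+$. From maximality, \eqref{eq:budget} and \eqref{eq:uzeta} respectively, we obtain, with $u$ again denoting the original vector,
\begin{equation}
\sum_{j\in J}\omega_ju_j^2\le\sum_{j\in J}\omega_j(u'_j)^2,\qquad\|z'\|^2\le\tau_q,\qquad u'_l=0\quad\text{for } p<l\le i,\ l\ne q .
\label{eq:reduced}
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.}
Apply Lemma~\ref{l:two} to $z'z'^T$ and $u'$, with $t=\tau_q$. The index $k$ it provides has $h_k\ge0$ and $u'_k\ne0$, so $k=q$ or $k>i$. By \eqref{eq:two} and \eqref{eq:reduced}, it remains to check that
\[
-\frac{g(h_k,\tau_q)}{g(h_j,\tau_q)}\le-\frac{g(h_k,\tau_k)}{g(h_j,\tau_k)}=\Phi_{jk}\quad\text{for } j\in J .
\]
If $k=q$, or if $k>i=q$, then $I_k=I_q$ and equality holds. Otherwise $k>i>q$. We are then in case (I), and $\tau_k-\tau_q=h_i-h_q>0$. The inequality follows because
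\[
-\frac{g(h_k,t)}{g(h_j,t)}=\frac{(1+h_j)\,h_k}{(1+h_k)\,|h_j|}\cdot\frac{t-h_k}{t+|h_j|}
\]
is increasing in $t\ge0$.
\end{proof}

\subsection{Tightness}

We return to $H=\nu B^{-1}-I$ and construct the extremal perturbations.

\begin{proposition}\label{p:lower}
Let $\lambda_i\le\nu\le\lambda_{i-m}$ and $0<h_k<t$. Suppose that either $h_j<0$, or $h_j>t$ and $j>i$. Then there is a vector $z\in\operatorname{span}(e_j,e_k)$ with $\|z\|^2=t$ such that
\begin{equation}
E=zz^T+\sum_{l\in I_k}h_l^+e_le_l^T
\label{eq:extremal}
\end{equation}
has the following properties. At most $m$ of the terms in \eqref{eq:extremal} are nonzero, and their ranges are pairwise orthogonal. The matrix $A=B+\sqrt BE\sqrt B$ has $\nu_i=\nu$, and has an $i$-th eigenvector $u$ with $u_j^2=\varphi\bigl(-g(h_k,t)/g(h_j,t)\bigr)$.
\end{proposition}

\begin{proof}
The hypotheses give $j\ne k$ and $T:=-g(h_k,t)/g(h_j,t)>0$. Put $u=(e_k+\sqrt T\,e_j)/\sqrt{1+T}$ and $x=(I+H)^{-1/2}u$. Then
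\[
\|Hx\|^2-t\,x^THx=g(h_k,t)u_k^2+g(h_j,t)u_j^2=0 .
\]
As $Hx\ne0$, it follows that $x^THx>0$. The vector $z=Hx/\sqrt{x^THx}$ satisfies $\|z\|^2=t$ and $(H-zz^T)x=0$.

An index $l\le i$ with $h_l>0$ satisfies $i-m<l\le i$. The index $\min\{k,i\}$ also lies in this range, and it is not in $I_k$. Hence the sum in \eqref{eq:extremal} has at most $m-1$ nonzero terms. Next, $k\notin I_k$. If $h_j<0$, then $j<i$ and $j\in I_k$, with $h_j^+=0$. In the other case $j\notin I_k$. The sum therefore does not involve the coordinates $j$ and $k$. This gives the orthogonality of the ranges, and also $(H-E)x=0$.

It remains to locate the eigenvalue $0$. The matrix $H-E$ is diagonal apart from a $2\times2$ block on the coordinates $j,k$. This block has the eigenvalues $0$ and $h_j+h_k-t$, which we assign to the indices $k$ and $j$ respectively. The second is negative if $j\in I_k$ and positive if $j\notin I_k$. For $l\ne j,k$, the $l$-th diagonal entry is $\min\{h_l,0\}\le0$ if $l\in I_k$. If $l\notin I_k$, then $l\ge i$ and the entry is $h_l\ge0$. Thus, besides the eigenvalue $0$ assigned to $k$, the $i-1$ eigenvalues indexed by $I_k$ are nonpositive and the other $d-i$ are nonnegative. So $\mu_i(H-E)=0$, and \eqref{eq:inertia} completes the proof.
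\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The case $j\notin J_<\cup J_>$ is in Lemma~\ref{l:range}. Let $J$ be $J_<$ or $J_>$, assumed nonempty, and let $u$ be an $i$-th eigenvector of a matrix \eqref{eq:P}. By Lemma~\ref{l:range}, $\nu=\nu_i$ lies in $N_i$, so $J$ satisfies (I) or (II). Proposition~\ref{p:upper} gives
\begin{equation}
\sum_{j\in J}\omega_ju_j^2\le\max_{j\in J}\omega_j\,\varphi(T_{ij})
\label{eq:weighted}
\end{equation}
for all nonnegative weights. Taking a single nonzero weight yields $\Gamma_{ij}^2\le\varphi(T_{ij})$.

If $T_{ij}=0$, this proves (a). If $T_{ij}>0$, choose $\nu\in N_i$ and $k$ with $\Phi_{jk}=T_{ij}$. Then $0<h_k<\tau_k$, and Proposition~\ref{p:lower} applies with $t=\tau_k$. The matrix \eqref{eq:extremal} has trace $\tau$, so it satisfies \eqref{eq:adm}, and it gives $u_j^2=\varphi(T_{ij})$. This proves (a). For (b), use \eqref{eq:weighted} with $\omega_j=\Gamma_{ij}^{-2}$ if $\Gamma_{ij}>0$ and $\omega_j=0$ otherwise.
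\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:isolated}]
Since $\bar\nu_i\le\kappa\lambda_i$, every index $k$ with $\lambda_k\ne\lambda_i$ belongs to $J_<\cup J_>$. In particular \eqref{eq:main} applies to $j$, and $\Phi_{jk}<0$ on $N_i$ for all such $k$. Only the indices $k$ with $\lambda_k=\lambda_i$ matter. For them, writing $h=h_i$, we have $\tau_k=\tau-(n-1)h$ and $1+h_j=\theta(1+h)$, so that
\[
\Phi_{jk}=\frac{\theta\,h\,(\tau-nh)}{(\theta-1+\theta h)\bigl(\theta-\kappa+(\theta+n-1)h\bigr)} .
\]
If $n>m$, then $\lambda_{i-m}=\lambda_i$, so $h=0$ and $T_{ij}=0$. If $n\le m$, then $h$ ranges over $[0,\tau/n]$ and $\Phi_{jk}$ vanishes at both ends. The substitution $h=\tau y/(1+ny)$, $y>0$, gives
\[
\Phi_{jk}=\frac{\theta\tau^2y}{(a_0+a_1y)(b_0+b_1y)},
\]
where $a_0=\theta-1$, $a_1=(n+\tau)\theta-n$, $b_0=\theta-\kappa$ and $b_1=(n+\tau)(\theta-1)$. These four numbers are positive if $\theta>\kappa$. They are negative if $\theta<1/\kappa$, because $n+\tau\le n\kappa$. By the inequality of arithmetic and geometric means, in both cases
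\[
\min_{y>0}\frac{(a_0+a_1y)(b_0+b_1y)}{y}=\bigl(\sqrt{a_0b_1}+\sqrt{a_1b_0}\bigr)^2 .
\]
Hence $\sqrt{T_{ij}}$ equals the right-hand side of \eqref{eq:isolated}. The two limits follow, since $r_{ij}=\min\{\theta,1/\theta\}$.
\end{proof}

\subsection{Other norms and uniform constants}

When $m$ is large, $\|E\|$ may be much smaller than $\tr E$. The worst case under a bound on $\|E\|$ is simpler and does not require Proposition~\ref{p:upper}.

\begin{proposition}\label{p:spectral}
Replace the constraint $\|v^{(k)}\|\le\rho$ in \eqref{eq:P} by $\|E\|\le\tau$. Then Theorem~\ref{th:main} holds with $\bar\nu_i=\min\{\kappa\lambda_i,\lambda_{i-m}\}$, $N_i=[\lambda_i,\bar\nu_i]$, and $\tau_k=\tau$ for all $k$.
\end{proposition}

\begin{proof}
At $\nu=\nu_i$, \eqref{eq:weyl} and \eqref{eq:inertia} give $0\le h_i\le\tau$, and $h_{i-m}\le0$ if $i>m$. So $\nu_i\in N_i$, and Lemma~\ref{l:two} with $t=\tau$ gives \eqref{eq:weighted}. For $\nu\in N_i$ we have $h_l^+\le\tau$ for all $l\le i$. The diagonal perturbations in the proof of Lemma~\ref{l:range}, and the matrix \eqref{eq:extremal} with $t=\tau$, therefore have norm at most $\tau$ and rank at most $m$. The rest of the proof of Theorem~\ref{th:main} is unchanged.
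\end{proof}

Finally, we identify the best bounds that are uniform in $B$, including under the entrywise normalization of \cite[Theorem 4]{gah}. The upper bounds here come from the classical arguments recalled in the introduction. We give their proofs together with the cases of equality.

\begin{proposition}\label{p:uniform}
Fix $d\ge2$ and $m\ge1$.
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:F} holds. If $d\ge3$, then for each $r\in(0,1/\kappa)$ it is an equality for some $B$, $i$, $j$ with $r_{ij}=r$.
\item[(b)] The smallest constant $C_m$ for which \eqref{eq:gah} holds for all $B$, $i$, $j$ is $\sqrt{1+m\rho^2}$.
\item[(c)] Let $B$ be diagonal as above, and replace the constraint in \eqref{eq:P} by $\|v^{(k)}\|_\infty\le V$. Every $i$-th eigenvector satisfies $u_j^2\le c\,r_{ij}$, where $c=1+mV^2$ if $j>i$ and $c=1+m(d-i+1)V^2$ if $j<i$. For each pair $i\ne j$, equality holds for some $B$, $A$ and $u$.
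\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\psi(s)=(\sqrt s-\sqrt{\kappa/s})^2$, so that $g(h,\tau)=\psi(1+h)-(\sqrt\kappa-1)^2$. Since $\|E\|\le\tau$, \eqref{eq:quad} gives $\psi(\nu_i/\lambda_j)\,u_j^2\le(\sqrt\kappa-1)^2$. Put $r=r_{ij}<1/\kappa$. As $\lambda_i\le\nu_i\le\kappa\lambda_i$, the number $s=\nu_i/\lambda_j$ satisfies $s\ge1/r$ if $j>i$, and $\kappa/s\ge1/r$ if $j<i$. The function $\psi$ is invariant under $s\mapsto\kappa/s$ and increasing for $s\ge\sqrt\kappa$. Hence $\psi(s)\ge\psi(1/r)=(1-\sqrt\kappa\,r)^2/r$, which gives \eqref{eq:F}. For equality take $B=\diag(1,\kappa^{-1/2},r,\dots,r)$, $i=1$ and $j=3$. At $\nu=1$ we have $\tau_2=\tau$ and $\psi(1+h_2)=0$, so $\varphi(\Phi_{32})=F(r)^2$. By Theorem~\ref{th:main}, $\Gamma_{13}\ge F(r)$.

(b) We have $F(r)\le\sqrt{\kappa r}$ if $\kappa r<1$, and $1\le\sqrt{\kappa r}$ otherwise. So $\sqrt\kappa$ is a valid constant. If $\lambda_i=\kappa\lambda_j$, then $\Gamma_{ij}=1=\sqrt{\kappa r_{ij}}$ by Theorem~\ref{th:main}.

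(c) For $j>i$, the inequality $\nu_iuu^T\preceq A$ gives $\lambda_iu_j^2\le\nu_iu_j^2\le A_{jj}\le c\lambda_j$. For equality, take $\lambda_l=c$ for $l<j$, $\lambda_l=1$ for $l\ge j$, all $v^{(k)}=Ve_j$, and $u=e_j$.

For $j<i$, the compression of $E$ to $\operatorname{span}(e_i,\dots,e_d)$ has trace, and hence norm, at most $c-1$. The min--max principle on this subspace gives $\nu_i\le c\lambda_i$. Thus $\lambda_ju_j^2\le u^TBu\le\nu_i\le c\lambda_i$. For equality, take $\lambda_l=c$ for $l<i$, $\lambda_l=1$ for $l\ge i$, and all $v^{(k)}=V(e_i+\dots+e_d)$. Then $\nu_1=\dots=\nu_i=c$, and $u=e_j$ is an $i$-th eigenvector.
\end{proof}

\end{document}
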